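# Sharp Bandwidth Limits of Discrete-time Disturbance Observers under Unknown Relative Degree: Sampling Period versus Controller Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the largest disturbance rejection bandwidth that a linear time-invariant sampled-data controller can guarantee when the relative degree of the plant is unknown. The plants are single-input single-output and uniformly minimum phase, with bounded parameters and a positive high-frequency gain bounded away from zero. They have $r+1$ possible relative degrees, the largest being $\nu_0$. A bound $M>1$ on the sensitivity peak is prescribed. For small sampling periods $\Delta$, the best bandwidth among controllers of order at most $q\ge\nu_0-1$ is comparable to
$$\Delta^{-\gamma_q}\min\{q+1,\log(1/\Delta)\}^{-2r},$$
uniformly in $q$, where $\gamma_q$ is an explicit rational number. When $r\ge1$, it follows that (i) each additional candidate relative degree costs a factor $\log^2(1/\Delta)$ if the order is free; (ii) every fixed order loses a power of $\Delta$; and (iii) an order proportional to $\log(1/\Delta)$ is necessary and sufficient to come within a constant factor of the optimum. An explicit discrete-time disturbance observer attains the unrestricted optimum up to a constant factor, for any nominal model in the family and any stabilizing nominal controller.

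## 1 Introduction

The disturbance observer (DOB) of Ohnishi (1987) makes an uncertain plant imitate a nominal model over the passband of a Q-filter. In continuous time (CT), this passband can be widened at will if the plant is minimum phase and its relative degree and the sign of its gain are known (Shim & Jo, 2009). A discrete-time (DT) implementation puts a ceiling on the passband, and a designer needs to know where that ceiling lies.

Park, Lee, Joo, and Shim (2019) analyzed the DT-DOB under fast sampling. They obtained an almost necessary and sufficient condition for robust stability and exposed the role of the sampling zeros. They also designed Q-filters whose bandwidth is a fixed fraction of the sampling rate, for parametric uncertainty of any bounded size. Other work derives bandwidth constraints for particular digital DOBs from Bode's integral (Sariyildiz, 2022), or tunes a CT Q-filter of fixed shape optimally (Kim & Chen, 2026). In these studies the relative degree of the plant is fixed.

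That hypothesis matters. Jo, Joo, and Shim (2014) showed that a fast Q-filter easily destabilizes the loop when the relative degree is wrong, and gave CT designs for low relative degrees. Stabilization itself remains possible. Barmish and Wei (1986) stabilized finitely many minimum phase plants with a common gain sign. Hoagg and Bernstein (2007) handled any bounded relative degree with a high-gain compensator whose exponents are Fibonacci numbers. Zhao and Huang (2012) obtained disturbance rejection under uncertain relative degree with an extended state observer.

These existence results leave three questions open. First, the designs place dynamics far above the band to be protected, and a sampled-data controller has no room above the Nyquist frequency. How much bandwidth is left? Second, is the loss a defect of the designs, or is it unavoidable? Third, can additional controller states buy it back?

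This paper answers all three questions for linear time-invariant (LTI) control. Consider a family of uniformly minimum phase plants with bounded parameters, positive gain bounded away from zero, and relative degrees $\nu_0>\dots>\nu_r$. Let $\Omega_q(\Delta)$ be the best robust bandwidth of controllers of order at most $q$ under a prescribed sensitivity peak. We prove that
$$\Omega_q(\Delta)\asymp\frac{\Delta^{-\gamma_q}}{\min\{q+1,\log(1/\Delta)\}^{2r}}\tag{1}$$
for all small $\Delta$ and all $\nu_0-1\le q\le\infty$, with $\gamma_q$ defined in (4). The upper bound covers every causal finite-dimensional LTI controller, and hence every choice of Q-filter, nominal model and discretization method. The lower bound is constructive. To our knowledge, neither bound was known for $r\ge1$.

Some ingredients are classical. Poisson integrals are a standard source of design limitations (Freudenberg & Looze, 1985), and separating time scales to serve different relative degrees goes back to the high-gain designs above. The new steps are a quantitative separation of the crossover frequencies, an exact count of the controller roots that each crossover consumes, and a design that matches both.

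Sections 2 and 3 state the problem and collect facts on sampled models. Section 4 proves the upper bound and Section 5 gives the design. Section 6 contains the main theorem and its consequences, and Section 7 gives examples.

**Notation.** The positive constants $c$ and $C$ may change from line to line. They depend on the plant family and the specifications, but never on $\Delta$, on $q$, or on the controller being analyzed. We write $a\asymp b$ if $cb\le a\le Cb$, and set $\ell:=\log(2/\Delta)$. The $k$th coefficient of a polynomial $f$ is $f_k$. A polynomial, real or complex, is Hurwitz if all its roots have negative real part.

## 2 Problem Formulation

Consider the single-input single-output plant $y=P(s)(u+d)$, driven through a zero-order hold and sampled with period $\Delta$.

**Assumption 1.** The plant belongs to $\mathcal P=\mathcal P_0\cup\dots\cup\mathcal P_r$, where each $\mathcal P_i$ is nonempty. There are integers $\nu_0>\dots>\nu_r\ge1$ such that each $P\in\mathcal P_i$ has the form
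$$P(s)=g\,\frac{N(s)}{D(s)},\qquad \deg D-\deg N=\nu_i,$$
with $N,D$ real, monic and coprime. Throughout $\mathcal P$, the degrees and coefficients are bounded, $0<\underline g\le g\le\overline g$, and the zeros have real part at most some $-\varrho<0$. □

Any finite union of the minimum phase interval families of Park et al. (2019) satisfies this assumption. The plants may be unstable and may have different orders.

Let $P^{\mathsf d}=N^{\mathsf d}/D^{\mathsf d}$ be the zero-order hold equivalent of $P$, where $D^{\mathsf d}=\prod(z-e^{p\Delta})$ over the poles $p$ of $P$. A controller is a real proper rational function $K(z)$ in negative feedback, and its order is its McMillan degree.

Fix $M>1$ and $0<\eta<1$. We say that $K$ *achieves the bandwidth* $\omega_{\mathsf b}\in[0,\pi/\Delta]$ if, for every $P\in\mathcal P$, the closed-loop characteristic polynomial is Schur and $S:=1/(1+P^{\mathsf d}K)$ satisfies
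$$\|S\|_\infty\le M,\qquad |S(e^{j\omega\Delta})|\le\eta\quad\text{for }|\omega|\le\omega_{\mathsf b}.\tag{2}$$
The CT disturbance $e^{j\omega t}$ produces the sampled output $S(e^{j\omega\Delta})P(j\omega)e^{j\omega k\Delta}$. So (2) requires attenuation of every disturbance in the band by the factor $\eta$.

Let $\Omega_q(\Delta)$ be the supremum of the bandwidths achieved by controllers of order at most $q$, with $\sup\emptyset=0$. The value $q=\infty$ allows any finite order.

A DT-DOB with nominal model $P_{\mathsf n}$, nominal controller $C_{\mathsf n}$ and filter $Q$ applies $u=C_{\mathsf n}(y_{\rm ref}-y)-Q(P_{\mathsf n}^{-1}y-u)$. Its feedback part is
$$K_{\sf DOB}=\frac{P_{\mathsf n}C_{\mathsf n}+Q}{P_{\mathsf n}(1-Q)},\tag{3}$$
so it is one of the controllers above.

Put $\delta_i:=\nu_{i-1}-\nu_i$. For finite $q\ge\nu_0-1$, define
$$\gamma_q:=\max\Big\{\prod_{i=1}^r\frac{m_i}{m_i+\delta_i}\ :\ m_i\in\{1,2,\dots\},\ \ \sum_{i=1}^r(m_i-1)\le q-\nu_0+1\Big\},\tag{4}$$
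and let $\gamma_\infty:=1$. For $r=0$ the empty product gives $\gamma_q=1$. For $r\ge1$, taking the $m_i$ nearly equal, and noting that $m_1\le q+1$, gives
$$\frac1{q+1}\le\frac1{\gamma_q}-1\le\frac C{q+1}.\tag{5}$$
In particular $\gamma_q\ge\gamma_*:=\prod_i(1+\delta_i)^{-1}$.

## 3 Basics on Sampled-data Systems

We use two frequency variables,
$$w:=\frac{1-z^{-1}}{\Delta},\qquad v:=\frac2\Delta\,\frac{z-1}{z+1}.$$
The first maps $|z|\ge1$ onto the disc $\mathbb W:=\{|w-1/\Delta|\le1/\Delta\}$, which lies in the closed right half-plane. The second maps $|z|\ge1$ onto the whole closed right half-plane. Neither substitution changes the degree of a rational function.

**Lemma 1.** For small $\Delta$, all $P\in\mathcal P_i$ and all $w\in\mathbb W$,
$$|P^{\mathsf d}|\ge c(1+|w|)^{-\nu_i}\quad\text{if }|w|\le c/\Delta,\tag{6}$$
$$|w^{\nu_i}P^{\mathsf d}/g-1|\le C(|w|^{-1}+\Delta|w|)\quad\text{if }|w|\ge C.\tag{7}$$
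Moreover, $N^{\mathsf d}$ has no zero with $w\in\mathbb W$ and $|w|\le c/\Delta$.

**PROOF.** Write $\nu=\nu_i$. By Assumption 1, $|P(s)|\ge c(1+|s|)^{-\nu}$ for ${\rm Re}\,s\ge0$, and $s^\nu P(s)/g=1+O(1/|s|)$ for $|s|\ge C$.

Let $z=e^{s\Delta}$ with ${\rm Re}\,s\ge0$ and $|{\rm Im}\,s|\le\pi/\Delta$, and put $s_k=s+2\pi jk/\Delta$. The sampling formula (Braslavsky et al., 1997) gives
$$P^{\mathsf d}=w\sum_{k\in\mathbb Z}\frac{P(s_k)}{s_k}=\frac ws\,P(s)+O(|w|\Delta^{\nu+1}),$$
because $|s_k|\ge\pi|k|/\Delta$ for $k\ne0$.

If $|s|\le1/\Delta$, then $|w|\asymp|s|$ and $w/s=1+O(\Delta|s|)$. Hence $P^{\mathsf d}=P(s)(1+O(\Delta|s|))$. If $|s|\ge1/\Delta$, then $|w|\asymp1/\Delta$ and $P^{\mathsf d}=O(\Delta^\nu)$. These estimates give (6) and (7).

The first estimate also shows that each pole $p$ of $P$ with ${\rm Re}\,p\ge0$ yields a pole of $P^{\mathsf d}$ of the same multiplicity. Thus no root of $D^{\mathsf d}$ in $|z|\ge1$ is cancelled, and the last claim follows from (6). ■

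We also need the classical description of the sampled zeros (Åström et al., 1984; Yuz & Goodwin, 2014; see also Park et al., 2019, Lemmas 1 and 2). For a fixed plant of order $n$ and relative degree $\nu$,
$$P^{\mathsf d}=g\Delta^\nu\,\mathcal M(z;\Delta)\,\frac{\prod_{k=1}^{n-\nu}(z-z_k^{\mathsf d})}{\prod_{k=1}^n(z-e^{p_k\Delta})},\qquad z_k^{\mathsf d}=1+O(\Delta).$$
As $\Delta\to0$, the polynomial $\mathcal M$ of degree $\nu-1$ tends to the Euler–Frobenius polynomial normalized to equal $1$ at $z=1$. The roots of this limit are simple, negative, and invariant under $\zeta\mapsto1/\zeta$.

**Lemma 2.** For a fixed $P\in\mathcal P$ and small $\Delta$,
$$P^{\mathsf d}=g_\Delta\,\frac{\hat N(v)\,E(\Delta v/2)}{\hat D(v)},\qquad g_\Delta\to g.\tag{8}$$
Here $\hat N,\hat D$ are monic of degrees $n-\nu$ and $n$, with bounded roots. The polynomial $E$ has degree at most $\nu$, bounded coefficients, $E(0)=1$ and $E(1)=0$. The Taylor coefficients $e_k$ of $1/E$ satisfy $1/2\le e_k\le C$ for all $k\ge0$.

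**PROOF.** Substitute $z=(1+\xi)/(1-\xi)$ with $\xi=\Delta v/2$. This gives (8) with $E=(1-\xi)\tilde E$, where $\tilde E=(1-\xi)^{\nu-1}\mathcal M(z;\Delta)/\mathcal M(1;\Delta)$.

Pairing reciprocal roots shows that $\tilde E\to\prod_k(1-\beta_k^2\xi^2)$, where $\beta_k=(1+\zeta_k)/(1-\zeta_k)\in(-1,1)$. The limit has no zero in $|\xi|\le1$. Its reciprocal has nonnegative Taylor coefficients, the first being $1$. The coefficients of $1/\tilde E$ therefore converge absolutely, in sum, to this nonnegative sequence. The $e_k$ are their partial sums. ■

## 4 Bandwidth Limit under Fast Sampling

Throughout this section $r\ge1$, $\Delta$ is small, and $K$ achieves the bandwidth $\omega_{\mathsf b}$. We fix one plant $P_i\in\mathcal P_i$ for each $i$, of order $n_i$, and regard all transfer functions as functions of $v$.

Write $P_i^{\mathsf d}=N_i/D_i$ with $D_i=\hat D$ as in (8), and $K=N_K/D_K$ with coprime real polynomials. Put
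$$X_i:=N_iN_K,\qquad Y_i:=D_iD_K,\qquad\chi_i:=X_i+Y_i.$$
Then $\chi_i$ is Hurwitz, and $S_i=Y_i/\chi_i$ is bounded by $M$ on the closed right half-plane. Causality gives $S_i(2/\Delta)=1$. Since $|\tan\theta|\ge|\theta|$ for $|\theta|<\pi/2$, we have $|S_i(j\omega)|\le\eta$ for $|\omega|\le\omega_{\mathsf b}$.

### 4.1 Separation of the crossover frequencies

Let $\langle f\rangle_\rho$ denote the mean of $\log|f(j\omega)|$ over $\rho/2\le\omega\le\rho$.

**Lemma 3.** If $\omega_{\mathsf b}\ge C$, there are $x_0,\dots,x_r\in[c\,\omega_{\mathsf b},2/\Delta]$ such that
$$\big|\langle K\rangle_\rho-\nu_i\log\rho\big|\le C\Big(\frac\rho{x_i}+\frac{x_i}\rho\Big)\quad\text{for }C\le\rho\le c/\Delta,\tag{9}$$
$$x_i\ge c\,x_{i-1}\log^2\omega_{\mathsf b}\quad\text{for }i=1,\dots,r.\tag{10}$$

**PROOF.** A bounded analytic function $f$ on the right half-plane satisfies the Poisson inequality (Garnett, 1981)
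$$\log|f(x)|\le\frac1\pi\int_{\mathbb R}\frac{x}{x^2+\omega^2}\log|f(j\omega)|\,d\omega,\qquad x>0.$$
Applied to $S_i$, it gives $|S_i(x)|\le\eta(M/\eta)^{x/\omega_{\mathsf b}}\le\sqrt\eta$ for $0<x\le c\,\omega_{\mathsf b}$.

The function $S_i$ is real on the positive axis and equals $1$ at $2/\Delta$. Let $x_i$ be the smallest positive point at which $S_i=\sigma:=(1+\sqrt\eta)/2$. It lies in the stated interval.

Both $f=S_i$ and $f=1-S_i$ are bounded by $M+1$ and satisfy $|f(x_i)|\ge c$. Apply the Poisson inequality to $f/(M+1)$, whose log-modulus is nonpositive, and keep only the interval $[\rho/2,\rho]$. This gives
$$-C(\rho/x_i+x_i/\rho)\le\langle f\rangle_\rho\le C.$$
Now $P_i^{\mathsf d}K=(1-S_i)/S_i$, and $|P_i^{\mathsf d}|\asymp|v|^{-\nu_i}$ for $C\le|v|\le c/\Delta$ by (8). Hence (9) holds.

Use (9) for both $i-1$ and $i$ at $\rho=c\sqrt{x_{i-1}x_i}$, and subtract. We obtain
$$\max\{x_i/x_{i-1},\,x_{i-1}/x_i\}\ge c\log^2\omega_{\mathsf b}.$$
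Suppose that $x_i<x_{i-1}$. Then $x_i\le C/(\Delta\log^2\omega_{\mathsf b})$, so the estimate for the plants applies at $x_i$. Since $P_i^{\mathsf d}K=1/\sigma-1$ there, we get $|P_{i-1}^{\mathsf d}K|\le C/x_i$ at the same point. Thus $S_{i-1}(x_i)>\sigma$ when $\omega_{\mathsf b}$ is large, contradicting the minimality of $x_{i-1}$. This proves (10). ■

### 4.2 Counting the roots of the controller

Now let $K$ have order at most $q<\infty$, and put $\mu:=q+1$. The count rests on the following fact, whose constant does not depend on the degree.

**Lemma 4.** For each $M>1$ there is $\epsilon>0$ with the following property. Let $X,Y$ be real polynomials such that $\chi=X+Y$ is Hurwitz and $|Y/\chi|\le M$ on the closed right half-plane. Suppose that $\max_k|X_k|$ and $\max_k|Y_k|$ lie in $[1/2,2]$. Then there is no integer $p$ such that
$$|X_k|\le\epsilon\ \text{ for all }k\ge p+1,\qquad|Y_k|\le\epsilon\ \text{ for all }k\le p+1.$$

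**PROOF.** See the Appendix. ■

For a polynomial $f$, call $f_ke^{kt}$ its *coefficients at scale $t$*, and put $\|f\|_t:=\max_k|f_k|e^{kt}$. Let $\kappa_N(t)$ and $\kappa_D(t)$ be the largest maximizing indices for $N_K$ and $D_K$. They are nondecreasing and take values in $\{0,\dots,q\}$. The functions
$$\phi_i(t):=\log\|N_K\|_t-\log\|D_K\|_t-\nu_it$$
are continuous and piecewise linear, with right derivative $\kappa_N-\kappa_D-\nu_i$.

For any $\zeta\in\mathbb C$, the mean $\langle v-\zeta\rangle_\rho$ is within an absolute constant of $\log\max\{\rho,|\zeta|\}$. Also, the Mahler measure of a polynomial of degree at most $q$ is within a factor $2^q$ of its largest coefficient in modulus (Mahler, 1960). Applying both facts to $N_K$ and $D_K$ gives
$$\big|\phi_i(t)-\big(\langle K\rangle_{e^t}-\nu_it\big)\big|\le C\mu.\tag{11}$$

**Lemma 5.** For every sufficiently large constant $\Gamma$, the following statements hold.

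(a) If $0\le\tau<\tau'\le\ell$, $\phi_i(\tau)\ge\Gamma\mu$ and $\phi_i(\tau')\le-\Gamma\mu$, then $\kappa_N(\tau')\ge\kappa_D(\tau)+\nu_i-1$.

(b) If $0\le\tau\le\ell-2\Gamma\mu$ and $\phi_r(\tau)\ge\Gamma\mu$, then $\kappa_D(\tau)\le q-\nu_r+1$.

**PROOF.** By Lemma 2, for $0\le t\le\ell$ we may write
$$D_i=v^{n_i}(1+\varepsilon_1),\qquad N_i=g_\Delta v^{n_i-\nu_i}(1+\varepsilon_2).\tag{12}$$
Here $\varepsilon_1,\varepsilon_2$ are Laurent polynomials whose coefficients at scale $t$ have absolute sums at most $Ce^{-t}$ and $C(e^{-t}+e^{t-\ell})$, respectively.

(a) Choose $t\in(\tau,\tau')$ with $\phi_i(t)=-\log g_\Delta$. Since $|\phi_i'|\le\nu_0\mu$, this point is at distance at least $W:=(\Gamma-C)/\nu_0$ from both $\tau$ and $\tau'$, hence also from $0$ and $\ell$.

At scale $t$, the coefficients of $N_K$ of index above $\kappa_N(\tau')$ are at most $e^{-W}\|N_K\|_t$ in modulus. Those of $D_K$ of index below $\kappa_D(\tau)$ are at most $e^{-W}\|D_K\|_t$.

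Replace $v$ by $e^tv$ in $X_i$ and $Y_i$, and divide both by $e^{n_it}\|D_K\|_t$. By (12) and the choice of $t$, each then has largest coefficient of modulus $1+O(e^{-W})$.

If (a) fails, put $p=n_i-\nu_i+\kappa_N(\tau')$, so that $n_i+\kappa_D(\tau)\ge p+2$. The coefficients of $X_i$ of index at least $p+1$, and those of $Y_i$ of index at most $p+1$, are then $O(e^{-W})$. For large $\Gamma$ this contradicts Lemma 4.

(b) We drop the subscript $r$ from $X,Y,\chi,n,\nu$, and take all coefficients at scale $\ell$, that is, in the variable $\xi=\Delta v/2$. We may assume that the coefficients of $\chi$ are nonnegative.

Put $p=q+n-\nu$. The quotient $X/E=g_\Delta\hat NN_K$ is a polynomial of degree at most $p$. Its coefficient of index $p+1$ vanishes, so
$$\sum_{k\le p+1}e_{p+1-k}\,(\chi_k-Y_k)=0.$$
Since $1/2\le e_k\le C$, this gives $\sum_{k\le p+1}\chi_k\le C\sum_{k\le p+1}|Y_k|$. The same bound holds for $\sum_{k\le p+1}|X_k|$, and therefore for every coefficient of $X/E$. As $\hat N$ is monic with bounded roots, we conclude that
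$$e^{(n-\nu)\ell}\|N_K\|_\ell\le C\sum_{k\le p+1}|Y_k|.$$

Suppose that $\kappa_D(\tau)\ge q-\nu+2$. Then $k-n<\kappa_D(\tau)$ for every $k\le p+1$, and (12) gives
$$|Y_k|\le Ce^{-(\ell-\tau)}e^{n\ell}\|D_K\|_\ell.$$
Hence $\phi_r(\ell)\le-2\Gamma\mu+\log(C\mu)\le-\Gamma\mu$. Part (a) with $\tau'=\ell$ now yields $\kappa_N(\ell)\ge q+1$, which is impossible. ■

Part (b) is where the sampling zeros enter. The positivity of the $e_k$ prevents a controller from saving states by placing its last crossover near the Nyquist frequency.

**Theorem 6.** Suppose that Assumption 1 holds and $r\ge1$. For small $\Delta$ and all $\nu_0-1\le q\le\infty$,
$$\Omega_q(\Delta)\le C\,\Delta^{-\gamma_q}\min\{q+1,\ell\}^{-2r}.$$
If $q\le\nu_0-2$, then $\Omega_q(\Delta)\le C$.

**PROOF.** *Step 1: unrestricted order.* Lemma 3 gives $\omega_{\mathsf b}\log^{2r}\omega_{\mathsf b}\le C/\Delta$ whenever $\omega_{\mathsf b}\ge C$. Hence
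$$\omega_{\mathsf b}\le C\Delta^{-1}\ell^{-2r}.\tag{13}$$

In Steps 2 to 4, we take $q$ finite and assume that
$$\log\omega_{\mathsf b}\ge C_*\mu,\tag{14}$$
where the constant $C_*$ is chosen large after $\Gamma$.

*Step 2: intervals of descent.* Let $t_i=\log x_i$. For $1\le i\le r$ put
$$\alpha_i=t_{i-1}+\log\mu,\qquad\beta_i=t_i-\log\mu-C_0,$$
where $C_0>0$ is such that (9) applies up to $\rho=e^{\ell-C_0}$. By (10) and (14), $\alpha_i<\beta_i$. By (9) and (11),
$$|\phi_{i-1}(\alpha_i)|\le C_1\mu,\qquad|\phi_i(\beta_i)|\le C_1\mu,$$
with $C_1$ independent of $\Gamma$ and $C_*$. Fix $\Gamma>C_1$ for which Lemma 5 holds.

On $[\alpha_i,\beta_i]$ we have $\phi_i-\phi_{i-1}=\delta_it>2\Gamma\mu$, by (14). Let $\beta_i'$ be the first point of this interval at which $\phi_i=\Gamma\mu$. Let $\alpha_i'$ be the last point before $\beta_i'$ at which $\phi_{i-1}=-\Gamma\mu$. On $I_i:=[\alpha_i',\beta_i']$ we then have
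$$\phi_{i-1}\le-\Gamma\mu,\qquad\phi_i\ge\Gamma\mu,\tag{15}$$
and the total drop of $\phi_i$ is
$$\phi_i(\alpha_i')-\phi_i(\beta_i')=\delta_i\alpha_i'-2\Gamma\mu.\tag{16}$$

*Step 3: the count.* We first claim that $\kappa_N\ge\nu_0-1$ on $I_1$. Suppose this fails at $\tau'\in I_1$. Then $\phi_0'\le-2$ on $[0,\tau']$, so $\phi_0(0)\ge2\alpha_1-C_1\mu\ge\Gamma\mu$. Lemma 5(a) with $\tau=0$ gives a contradiction.

In particular, (14) forces $q\ge\nu_0-1$. This proves the last assertion of the theorem.

Let $\tilde\kappa_D:=\min\{\kappa_D,\,q-\nu_r+1\}$. Choose $\tau_i\in I_i$ minimizing $\kappa_N-\tilde\kappa_D$ on $I_i$, and define the integer $m_i$ by
$$\kappa_N(\tau_i)-\tilde\kappa_D(\tau_i)=\nu_i-m_i.$$
On $I_i$ we have $\phi_r\ge\phi_i\ge\Gamma\mu$. By Lemma 5(b), the difference $\kappa_D-\tilde\kappa_D\le\nu_r-1$ vanishes there unless $t>\ell-2\Gamma\mu$. Integrating $\phi_i'$ over $I_i$ and using (16) gives
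$$m_i|I_i|\ge\delta_it_{i-1}-C_2\mu,\qquad C_2:=2\Gamma\nu_r.\tag{17}$$
The right side is positive by (14), so $m_i\ge1$.

For $1\le i<r$, (15) allows us to apply Lemma 5(a) between $\tau_i$ and $\tau_{i+1}$. It gives
$$\kappa_N(\tau_{i+1})\ge\tilde\kappa_D(\tau_i)+\nu_i-1=\kappa_N(\tau_i)+m_i-1.$$
By the definition of $\tilde\kappa_D$, we also have $q\ge\kappa_N(\tau_r)+m_r-1$. Adding these inequalities yields
$$\sum_{i=1}^r(m_i-1)\le q-\nu_0+1.$$
Thus the $m_i$ are feasible in (4).

*Step 4: the bound under (14).* Put $y_i=t_i-C_2\mu>0$. Since $t_i-t_{i-1}\ge|I_i|+2\log\mu$ and $\delta_i\ge1$, (17) gives
$$y_i\ge(1+\delta_i/m_i)\,y_{i-1}+2\log\mu.$$
Hence $y_r\ge y_0/\gamma_q+2r\log\mu$. Using $t_r\le\ell$ and (5),
$$t_0\le\gamma_q\ell+(1-\gamma_q)C_2\mu-2r\gamma_q\log\mu\le\gamma_q\ell-2r\log\mu+C.$$
Since $x_0\ge c\,\omega_{\mathsf b}$, we obtain $\omega_{\mathsf b}\le C\Delta^{-\gamma_q}\mu^{-2r}$.

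*Step 5: conclusion.* Let $c_0=\gamma_*/(2C_*)$. If $\mu\le c_0\ell$, then either (14) holds and Step 4 applies, or $\omega_{\mathsf b}\le e^{\gamma_*\ell/2}$. The latter is below the claimed bound for small $\Delta$.

If $\mu>c_0\ell$, then $\Delta^{-\gamma_q}\asymp\Delta^{-1}$ by (5), and $\min\{\mu,\ell\}\asymp\ell$. The claim then reduces to (13). ■

## 5 Systematic Design Guideline

Let $r\ge0$ and $q\ge\nu_0-1$. We first replace $q$ by $\min\{q,\lfloor\ell\rfloor\}$. By (5), this changes the right side of (1) only by a constant factor. Again put $\mu=q+1$.

Choose maximizers $m_i$ in (4). For a constant $\Lambda\ge1$ to be fixed below, set $\lambda=\Lambda\mu$. Determine $\omega_0,\dots,\omega_r$ from
$$\omega_r=\frac1{\Lambda\Delta},\qquad\omega_i^{m_i}=\omega_{i-1}^{m_i+\delta_i}\,\lambda^{2m_i+\delta_i-2}.\tag{18}$$
With $a_i=\lambda\omega_{i-1}$ and $b_i=\omega_i/\lambda$, define
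$$K(w)=\omega_0(w+1)^{\nu_0-1}\prod_{i=1}^rF_i(w),\qquad F_i(w)=\frac{(1+w/b_i)^{m_i-1}}{(1+w/a_i)^{m_i-1+\delta_i}}.\tag{19}$$
This controller is causal and has order at most $\nu_0-1+\sum(m_i-1)\le q$. It has no poles or zeros in $|z|\ge1$.

Near $|w|=\omega_i$, the plants of relative degree $\nu_i$ see an integrator loop. The factor $F_i$ lowers the gain steeply between two such frequencies, where no plant is near its crossover and a large phase lag is harmless.

Take logarithms in (18). By (5), both $\prod_i(1+\delta_i/m_i)-1$ and each $1/m_i$ are at most $C/\mu$. Therefore
$$\log\omega_r\le\gamma_q^{-1}\log\omega_0+(2r+C/\mu)\log\lambda,$$
which gives
$$\omega_0\ge c_\Lambda\,\Delta^{-\gamma_q}\mu^{-2r}\tag{20}$$
with $c_\Lambda>0$ depending on $\Lambda$. Thus $\omega_0/\lambda\to\infty$ as $\Delta\to0$, uniformly in $q$. For small $\Delta$, (18) then implies
$$b_i\ge a_i,\qquad a_i^{\delta_i}(a_i/b_i)^{m_i-1}=\omega_i/\omega_{i-1}.\tag{21}$$

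Say that a meromorphic function $G$ on $\mathbb W$ has *type* $(\nu_i,g)$ if it satisfies (6) and (7) in place of $P^{\mathsf d}$, with the additional error $C/\omega_0$ allowed in (7). The constants in these inequalities must not depend on $\Lambda$, and $g$ ranges over a fixed compact subset of $(0,\infty)$.

**Lemma 7.** There are constants $A,\Lambda\ge1$ such that, for small $\Delta$ and every $G$ of type $(\nu_i,g)$,
$$|1+GK|\ge1/M\ \text{ on }\mathbb W,\qquad|1+GK|\ge1/\eta\ \text{ for }w\in\mathbb W,\ |w|\le\omega_0/A.$$
Moreover, $|K|\ge c\,\omega_0$ on $\mathbb W$, with $c$ independent of $\Lambda$.

**PROOF.** All constants below are independent of $\Lambda$. For ${\rm Re}\,\zeta\ge0$ we have $|\log(1+\zeta)|\le|\zeta|$. Together with (21), this gives
$$F_k=\exp O\Big(\frac{|w|}{\Lambda\omega_{k-1}}\Big),\qquad F_k=\frac{\omega_k}{\omega_{k-1}}\,w^{-\delta_k}\exp O\Big(\frac{\omega_k}{\Lambda|w|}\Big).\tag{22}$$
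Consequently
$$|K|\asymp\begin{cases}\omega_0(1+|w|)^{\nu_0-1},&|w|\le\omega_0,\\ \omega_{k-1}|w|^{\nu_{k-1}-1}|F_k|,&\omega_{k-1}\le|w|\le\omega_k,\\ \omega_r|w|^{\nu_r-1},&|w|\ge\omega_r.\end{cases}$$

We next bound $F_k$, omitting subscripts on $a,b,m,\delta$. Since $b\ge a$ and ${\rm Re}\,w\ge0$, we have $|F_k|\le1$ and $|w+b|\ge|w+a|$. For $|w|\ge a$, (21) gives
$$|F_k|\ge2^{-\delta}(\omega_k/\omega_{k-1})|w|^{-\delta}.$$
For $|w|\le a$ we have ${\rm Re}\,\frac a{w+a}\ge\frac12$. Hence $\big|\frac{w+b}{w+a}\big|\ge\frac{a+b}{2a}\ge\sqrt{b/a}$, and
$$|F_k|\ge2^{-\delta}(a/b)^{(m-1)/2}\ge2^{-\delta}a^{-\delta/2}.$$
Thus, for $\omega_{k-1}\le|w|\le\omega_k$,
$$c\min\Big\{\frac{\omega_k}{|w|},\Big(\frac{\omega_0}\lambda\Big)^{1/2}\Big\}|w|^{\nu_k}\le|K|\le C\,\omega_{k-1}|w|^{\nu_{k-1}-1}.$$

These bounds give $|K|\ge c\,\omega_0$. For fixed $A,\Lambda$ and small $\Delta$, they also give
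$$|K|\ge cA(1+|w|)^{\nu_i}\ \text{ if }|w|\le\omega_i/A,\qquad|K|\le\frac CA|w|^{\nu_i}\ \text{ if }|w|\ge A\omega_i.$$
Choose $A$ so large that $|GK|\ge1+1/\eta$ in the first region and $|GK|\le1-1/M$ in the second. Inequality (6) applies in the first region because $\omega_i/A\le1/(A\Delta)$.

In the remaining region $\omega_i/A\le|w|\le A\omega_i$, take $\Lambda\ge A$. Then (7), (18) and (22) give
$$GK=\frac{g\omega_i}w(1+\varepsilon),\qquad|\varepsilon|\le CA\,(\Lambda^{-1}+\omega_0^{-1}).$$
Since $\zeta=g\omega_i/w$ has nonnegative real part,
$$|1+GK|\ge|1+\zeta|-|\zeta||\varepsilon|\ge|1+\zeta|(1-|\varepsilon|)\ge1-|\varepsilon|.$$
This is at least $1/M$ when $\Lambda$ is large and $\Delta$ is small. ■

To obtain a DOB, take any $P_{\mathsf n}\in\mathcal P$, of relative degree $\nu_{\mathsf n}$ and gain $g_{\mathsf n}$, and any proper CT controller $C_{\mathsf n}$ that internally stabilizes it. Discretize both by the backward difference $s=w$. Select
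$$Q=\frac H{1+H},\qquad H=G_0K,\qquad G_0=\frac{1-\Delta w}{w(w+1)^{\nu_{\mathsf n}-1}}.\tag{23}$$

**Theorem 8.** Suppose that Assumption 1 holds and $q\ge\nu_0-1$. For a suitable constant $\Lambda$ and all small $\Delta$, the following statements hold.

(a) The controller (19) achieves a bandwidth of at least $c\,\Delta^{-\gamma_q}\min\{q+1,\ell\}^{-2r}$.

(b) The DT-DOB with the filter (23) is robustly internally stable and achieves the same bound, with constants that may depend on $P_{\mathsf n}$ and $C_{\mathsf n}$. The filter is stable and strictly proper, has unit DC gain, and has order at most $\min\{q,\ell\}+2-\nu_r$.

**PROOF.** (a) By Lemma 1, $P^{\mathsf d}$ has type $(\nu_i,g)$. Lemma 7 gives $|S|\le M$ on $|z|\ge1$. Since $|w|\le|\omega|$ at $z=e^{j\omega\Delta}$, it also gives (2) with $\omega_{\mathsf b}=\omega_0/A$. There is no cancellation in $|z|\ge1$, by Lemma 1 and the location of the roots of $K$. So the characteristic polynomial is Schur, and (20) gives the bound.

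(b) The function $G_0$ has type $(\nu_{\mathsf n},1)$, so $Q$ is stable by Lemma 7. The function $H$ vanishes at $z=\infty$ and has a pole at $z=1$. Hence $Q$ is strictly proper and equals $1$ at $z=1$. Its order is at most $1+\sum(m_i-1+\delta_i)\le q+2-\nu_r$.

Put $R=(1+P_{\mathsf n}C_{\mathsf n})/P_{\mathsf n}$ and $T_{\mathsf n}=P_{\mathsf n}C_{\mathsf n}/(1+P_{\mathsf n}C_{\mathsf n})$. Then (3) becomes $K_{\sf DOB}=R(H+T_{\mathsf n})$, so that
$$P^{\mathsf d}K_{\sf DOB}=GK,\qquad G=P^{\mathsf d}R\,(G_0+T_{\mathsf n}/K).$$
By nominal stability, $|R|\ge c(1+|w|)^{\nu_{\mathsf n}}$ and $|T_{\mathsf n}|\le C(1+|w|)^{-\nu_{\mathsf n}}$ on $\mathbb W$. Also $R=g_{\mathsf n}^{-1}w^{\nu_{\mathsf n}}(1+O(1/|w|))$ for large $|w|$. Since $|K|\ge c\,\omega_0$, the function $G$ has type $(\nu_i,g/g_{\mathsf n})$. Lemma 7 then gives (2) and shows that $1+P^{\mathsf d}K_{\sf DOB}$ has no zero in $|z|\ge1$.

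It remains to exclude hidden unstable modes. Let the subscripts $\mathsf n,\mathsf c,\mathsf q$ mark the numerators and denominators of $P_{\mathsf n},C_{\mathsf n},Q$. The characteristic polynomial of the DT-DOB loop (Park et al., 2019) can be written as
$$D^{\mathsf d}D_{\mathsf c}N_{\mathsf n}(D_{\mathsf q}-N_{\mathsf q})+N^{\mathsf d}(D_{\mathsf n}D_{\mathsf c}+N_{\mathsf n}N_{\mathsf c})D_{\mathsf q}\big(Q+(1-Q)T_{\mathsf n}\big).$$
A root in $|z|\ge1$ would have to be a zero of both terms. The first term vanishes there only at poles of $P^{\mathsf d}$, at poles of $C_{\mathsf n}$, and at $z=1$. At all these points $|w|\le C$. There $N^{\mathsf d}\ne0$ by Lemma 1, and $Q=1+O(1/\omega_0)$. The nominal characteristic polynomial and $D_{\mathsf q}$ do not vanish there either. Hence the second term is nonzero. ■

**Remark 9.** The DOB contains the nominal model, the nominal controller and an integrator, so its total order may exceed $q$ by a fixed number. It is optimal up to a constant factor when the order is unrestricted. For a prescribed finite total order, the optimality claim concerns (19). When $r=0$, the filter (23) reduces to the first-order filter $a/(z-1+a)$ considered by Park et al. (2019).

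## 6 Main Result and Further Remarks

### 6.1 The bandwidth law

**Theorem 10.** Suppose that Assumption 1 holds, and fix $1<M<\infty$ and $0<\eta<1$. There are $c,C,\overline\Delta>0$ such that, for all $0<\Delta<\overline\Delta$ and all $\nu_0-1\le q\le\infty$,
$$c\,\frac{\Delta^{-\gamma_q}}{\min\{q+1,\log(1/\Delta)\}^{2r}}\le\Omega_q(\Delta)\le C\,\frac{\Delta^{-\gamma_q}}{\min\{q+1,\log(1/\Delta)\}^{2r}}.$$
If $r\ge1$ and $q\le\nu_0-2$, then $\Omega_q(\Delta)$ stays bounded as $\Delta\to0$.

**PROOF.** Combine Theorems 6 and 8. For $r=0$, the upper bound is simply $\Omega_q\le\pi/\Delta$. ■

The exponents depend only on the list of relative degrees and on $q$. The size of the parametric uncertainty, the unstable poles, $M$ and $\eta$ affect only the constants.

**Corollary 11.** Under the hypotheses of Theorem 10, let $r\ge1$. As $\Delta\to0$:

(a) $\Omega_\infty(\Delta)\asymp\Delta^{-1}\log^{-2r}(1/\Delta)$.

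(b) For each fixed $q\ge\nu_0-1$, $\Omega_q(\Delta)$ is comparable to $\Delta^{-\gamma_q}$, with $\gamma_q<1$ and constants depending on $q$.

(c) For orders $q=q(\Delta)$, the ratio $\Omega_q/\Omega_\infty$ is bounded away from zero if and only if $q/\log(1/\Delta)$ is bounded away from zero.

**PROOF.** Parts (a) and (b) are immediate. For (c), let $q\ge\nu_0-1$ and $h=\ell/(q+1)$. If $h\le1$, the ratio is bounded below. If $h\ge1$, (5) places it between $c\,h^{2r}e^{-Ch}$ and $C\,h^{2r}e^{-ch}$, which is bounded below exactly when $h$ is bounded. For $q\le\nu_0-2$ the ratio tends to zero. ■

So a bandwidth proportional to the sampling rate is available precisely when there is a single relative degree. With unrestricted order, the logarithmic exponent counts the candidate degrees and ignores how far apart they are. Their spacing matters at finite order: minimizing $\sum\delta_i/m_i$ in (4) gives
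$$1-\gamma_q\sim\frac1q\Big(\sum_{i=1}^r\sqrt{\delta_i}\Big)^2\qquad\text{as }q\to\infty.$$

### 6.2 Removing the bound on the sensitivity peak

One might hope to recover the lost bandwidth by accepting a large peak. With any uncertainty in the gain, this fails for the unrestricted law.

**Proposition 12.** Suppose that Assumption 1 holds and that each $\mathcal P_i$ contains $\theta P_i$, for some $P_i$ and all $\theta$ near $1$. If the bound $\|S\|_\infty\le M$ is deleted from (2), then still $\Omega_\infty(\Delta)\asymp\Delta^{-1}\log^{-2r}(1/\Delta)$.

**PROOF.** The lower bound follows from Theorem 8. For the upper bound we use the conformal map of the gain margin problem (Khargonekar & Tannenbaum, 1985).

Robust stability implies that $S_i$ omits the rays $(-\infty,-1/h]$ and $[1/h,\infty)$ for some fixed $h\in(0,1)$. Thus
$$U:=\psi(S_i),\qquad\psi(S):=\frac{hS}{1+\sqrt{1-h^2S^2}},$$
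is analytic and bounded by $1$ on the right half-plane.

The Taylor coefficients of $\psi$ are nonnegative, so $|U|\le\psi(\eta)$ on the band. The Poisson inequality gives $|U(x)|\le\psi(\sqrt\eta)$ for $0<x\le c\,\omega_{\mathsf b}$. Since $\psi$ is odd and increasing on $(-1/h,1/h)$, the points $x_i$ can be defined as in Lemma 3.

With $U_1=\psi(1)\in(0,1)$, we have
$$P_i^{\mathsf d}K=\frac{h(U-U_1)(U-1/U_1)}{2U},\qquad\text{so}\qquad|P_i^{\mathsf d}K|\asymp\frac{|U-U_1|}{|U|}.$$
The proof of Lemma 3 now applies with $U$ and $U-U_1$ in place of $S_i$ and $1-S_i$. This yields (13). ■

### 6.3 Scope

The results concern single-rate LTI controllers and performance at the sampling instants. They place no bound on control effort or noise gain, and the constants have not been optimized. The finite-order law uses $M<\infty$. Assumption 1 also excludes families in which a pole or zero can move continuously to infinity.

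## 7 Examples

### 7.1 Only an upper bound on the relative degree is known

Let every degree $1,\dots,\nu_0$ occur, with $\nu_0\ge2$. Then $r=\nu_0-1$, and $\gamma_q$ is the maximum of $\prod m_i/(m_i+1)$ subject to $m_1+\dots+m_r=q$. The maximum is attained at the most even split. In particular,
$$\gamma_{rm}=\Big(\frac m{m+1}\Big)^r,$$
and the least useful order $q=r$ gives the exponent $2^{-r}$. For $\nu_0=4$, Theorem 10 gives the following rates.

| Order $q$ | $\le2$ | $3$ | $4$ | $6$ | $9$ | $\ge c\log(1/\Delta)$ |
|---|---|---|---|---|---|---|
| $\Omega_q(\Delta)$ | bounded | $\Delta^{-1/8}$ | $\Delta^{-1/6}$ | $\Delta^{-8/27}$ | $\Delta^{-27/64}$ | $\Delta^{-1}\log^{-6}(1/\Delta)$ |

### 7.2 Two-mass-spring system

Consider the benchmark used by Park et al. (2019), but suppose it is unknown whether a damper is fitted between the carts:
$$P(s)=\frac{bs+k}{M_1M_2s^4+(M_1+M_2)(bs+k)s^2}.$$
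The masses and the stiffness lie in compact positive intervals. Either $b=0$, or $b$ lies in a compact positive interval.

The relative degrees are $4$ and $3$, so $\gamma_q=(q-2)/(q-1)$ for $q\ge3$. The best third-order controller has bandwidth comparable to $\Delta^{-1/2}$, and the best sixth-order controller reaches $\Delta^{-4/5}$. No LTI controller exceeds a constant multiple of $\Delta^{-1}/\log^2(1/\Delta)$, and the DOB (23) attains this rate.

## 8 Conclusion

For minimum phase families satisfying Assumption 1, we have determined up to constant factors how the best robust LTI bandwidth depends on the sampling period, the possible relative degrees and the controller order. Each relative degree needs its own crossover. Analyticity forces successive crossovers apart by a squared logarithm, and a limited number of states forces them further apart by a power. A Q-filter built from repeated lag sections meets both constraints, so the DOB structure loses only a constant factor against the best LTI controller of unrestricted order.

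## Appendix: Proof of Lemma 4

Let $\epsilon\le1/256$, and suppose that such a $p$ exists. Put $d=\deg\chi$ and normalize the sign so that $\chi_0,\dots,\chi_d>0$. The bound on $Y/\chi$ implies that $X$ and $Y$ have degree at most $d$.

There are indices $a\le p$ and $b\ge p+2$ with $|X_a|\ge1/2$ and $|Y_b|\ge1/2$. Hence
$$\chi_a,\chi_b\ge\tfrac14,\qquad\chi_k\le4\ \text{ for all }k,\qquad\chi_{p+1}\le2\epsilon<\tfrac1{64}.$$

The Hurwitz matrix of a real Hurwitz polynomial with positive coefficients is totally nonnegative (Asner, 1970). Its $2\times2$ minors give $\chi_{k-1}\chi_{k+2}\le\chi_k\chi_{k+1}$, that is, $\chi_{k+2}/\chi_k$ is nonincreasing in $k$. Multiplying these ratios shows that
$$\chi_a\chi_b\le\chi_k\,\chi_{a+b-k}$$
whenever $a\le k\le b$ and $k$ has the parity of $a$ or of $b$. For such $k$ we get $\chi_k\ge1/64$. Therefore $p+1$ has the parity of neither $a$ nor $b$, and so
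$$\chi_p,\ \chi_{p+2}\in[1/64,\,4].$$

Let $h=1/(M+2)$ and $f=\chi+jhX$. Since $|hX/\chi|\le(M+1)/(M+2)<1$ on the closed right half-plane and at infinity, $f$ is Hurwitz of degree $d$. Its coefficients satisfy
$$f_p=(1+jh)\chi_p+O(\epsilon),\qquad f_{p+1}=O(\epsilon),\qquad f_{p+2}=\chi_{p+2}+O(\epsilon).$$

Differentiation preserves the Hurwitz property by the Gauss–Lucas theorem, and so does reversal of the coefficients. Differentiate $f$ a total of $p$ times, reverse, differentiate down to degree two, and reverse again. After a positive rescaling of the variable, we find that
$$f_p+\theta f_{p+1}s+f_{p+2}s^2,\qquad\theta=2\sqrt{\tbinom dp\tbinom d{p+2}}\Big/\tbinom d{p+1}\le2,$$
is Hurwitz.

The coefficients of this quadratic are within $O(\epsilon)$ of those of $(1+jh)\chi_p+\chi_{p+2}s^2$. The latter has a root whose real part exceeds a positive constant depending only on $M$. By continuity of the roots, this is a contradiction once $\epsilon$ is small enough in terms of $M$. ■
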